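\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\DeclareMathOperator{\Sar}{Sar}

\title{\bf A Short Proof that Agglomerative Hierarchical Clustering Selects the Valid Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Apfel and Liang select valid instrumental variables (IVs) by clustering the just-identified estimates with Ward's algorithm and running Sargan tests along the resulting path. Their main theorem states that this selection is consistent under a plurality rule, for any number of endogenous regressors. We give a self-contained proof of about one page. Two elementary inequalities replace the asymptotic theory of the Sargan statistic on which the original proof rests. We need neither the chi-squared limit nor the behaviour of two-stage least squares in a misspecified overidentified model. The oracle distribution of the post-selection estimator follows from a formula already used in the proof.
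\end{abstract}

\section{Introduction}\label{sec:intro}

A causal effect can be estimated in spite of confounding if instrumental variables with two properties are available:
\begin{enumerate}[label=(\alph*)]
\item Relevance: they predict the endogenous regressors.
\item Exclusion: they are related to the outcome only through those regressors.
\end{enumerate}
When some candidates may violate (b), the valid ones have to be found from the data. \citet{AL}, henceforth AL, do so by combining the hierarchical clustering algorithm of \citet{Ward} with the test of \citet{Sargan}. Their Theorem 1 states that this procedure selects exactly the valid instruments with probability approaching one. Their Theorem 2 deduces that the resulting two-stage least squares (2SLS) estimator has the oracle limiting distribution. This paper gives a simpler proof of both theorems, for the same procedure and under the same assumptions.

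Most earlier selection methods concern one endogenous regressor. \citet{Kang} use the Lasso, and \citet{W19} obtain oracle properties for the adaptive Lasso when a majority of the candidates is valid. \citet{Guo} weaken majority to plurality, and \citet{W21} work under plurality with a method that groups overlapping confidence intervals and then applies Sargan tests. For several regressors, \citet{LSW} extend the adaptive Lasso, and \citet{Mei} develop generalized plurality and majority rules together with inference that is robust to selection errors. These papers study other procedures. For the clustering procedure, the only proof we know is that of AL.

AL quote two properties of the Sargan statistic from \citet{W21}: a chi-squared limit when the tested instruments agree, and growth of order $n$ when they do not. The corresponding derivations in AL's appendix use the distribution of Gaussian quadratic forms and an expansion of the misspecified 2SLS estimator and its residual variance. We simplify the argument in two ways:
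\begin{enumerate}
\item Rejection follows from linear independence. If the tested instruments disagree, a certain matrix of reduced-form coefficients has full column rank. One eigenvalue inequality then bounds the Sargan statistic from below at \emph{every} coefficient vector, so the misspecified estimator never has to be studied.
\item Acceptance follows from the triangle inequality. The oracle residual vector lies within distance $O_p(1)$ of the error vector. This single bound controls both the numerator and the denominator of the statistic.
\end{enumerate}
Apart from linear algebra, the proof uses only the continuous mapping theorem and Slutsky's theorem.

Several ideas are borrowed. Downward testing with slowly diverging critical values is due to \citet{Andrews}. The plan of showing that the selection path contains the true model, and that the test stops there, is that of \citet{W21} and AL. Our treatment of Ward's algorithm condenses AL's Lemma 1 and its corollaries; finite-sample separation conditions for that algorithm are given by \citet{Marti} and \citet{GRS}. Reading overidentifying restrictions as a rank condition, measured by a smallest eigenvalue, goes back to \citet{AR}; see also \citet{CD}. Our contribution is to use this reading to remove the limit theory of the test from the selection proof.

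Section \ref{sec:model} sets out the model and the assumptions. Section \ref{sec:method} recalls the procedure and states the theorems, and Section \ref{sec:conclusion} sums up. Appendix \ref{app:discussion} compares the two proofs and records some extensions. The proofs are in Appendix \ref{app:proofs}.

\section{Model and Assumptions}\label{sec:model}

The data are an outcome $\mb y$ ($n\times1$), endogenous regressors $\mb D$ ($n\times P$) and candidate instruments $\mb Z$ ($n\times J$). The numbers $J>P\geq1$ and all coefficients are fixed as $n\to\infty$. We write $\mb P_Z$ for the projection on the columns of $\mb Z$, $\mb M_Z=\mb I-\mb P_Z$, and $\hat{\mb Q}=\mb Z'\mb Z/n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\lambda_{\min}$ is the smallest eigenvalue. A subset of $\mc J=\{1,\dots,J\}$ used as a subscript picks columns of $\mb Z$, or rows of a coefficient array with $J$ rows. A \emph{combination} is a $P$-element subset $h$ of $\mc J$, and there are $N=\binom JP\geq2$ of them. We abbreviate ``with probability approaching one'' to w.p.a.1.

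\subsection{Model Setup}

The structural equation and the first stage are
\begin{equation}\label{eq:model}
\mb y=\mb D\bm\beta+\mb Z\bm\alpha+\mb u,\qquad \mb D=\mb Z\bm\gamma+\bm\varepsilon .
\end{equation}

\begin{definition}
The valid instruments are $\mc V=\{j:\alpha_j=0\}$, and the invalid ones are $\mc I=\mc J\setminus\mc V$.
\end{definition}

\noindent The coefficient of $\mb Z$ in the reduced form of $\mb y$ is $\bm\Gamma=\bm\gamma\bm\beta+\bm\alpha$. The least squares estimators $\hat{\bm\Gamma}$ and $\hat{\bm\gamma}$ satisfy $\mb P_Z\mb y=\mb Z\hat{\bm\Gamma}$ and $\mb P_Z\mb D=\mb Z\hat{\bm\gamma}$.

\subsection{Assumptions}

We keep AL's numbering and state the part of each assumption that is used.

\begin{assumption}[Rank]\label{a1}
$\mb Q_{ZZ}=E(\mb z_i\mb z_i')$ is finite and nonsingular.
\end{assumption}

\begin{assumption}[Identification]\label{a2}
The $P\times P$ matrix $\bm\gamma_h$ is nonsingular for every combination $h$.
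\end{assumption}

\begin{assumption}[Errors]\label{a3}
The errors $u_i$ and $\varepsilon_{i,p}$, $p=1,\dots,P$, have finite variances $\sigma_u^2>0$ and $\sigma_{\varepsilon_p}^2$.
\end{assumption}

\begin{assumption}[Sample moments]\label{a4}
$\hat{\mb Q}\pto\mb Q_{ZZ}$, $\mb Z'\mb u/n\pto\mb 0$, $\mb Z'\bm\varepsilon/n\pto\mb 0$, $\|\mb u\|^2/n\pto\sigma_u^2$, and $\|\bm\varepsilon_p\|^2/n\pto\sigma_{\varepsilon_p}^2$ for each column $\bm\varepsilon_p$ of $\bm\varepsilon$.
\end{assumption}

\begin{assumption}[Normal limit]\label{a5}
$\mb Z'\mb u/\sqrt n\dto\mc N(\mb 0,\sigma_u^2\mb Q_{ZZ})$.
\end{assumption}

\noindent Positivity of $\sigma_u^2$ is implicit in AL, since without it the oracle Sargan statistic is $0/0$.

By \eqref{eq:model} and Assumptions \ref{a1}, \ref{a3} and \ref{a4}, the norms of $\mb y$, $\mb D$ and $\mb Z$ are $O_p(\sqrt n)$, and $(\hat{\bm\Gamma},\hat{\bm\gamma})\pto(\bm\Gamma,\bm\gamma)$. By Assumption \ref{a2}, the just-identified estimator of combination $h$ then satisfies
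\begin{equation}\label{eq:just}
\hat{\bm\beta}_h:=\hat{\bm\gamma}_h^{-1}\hat{\bm\Gamma}_h\ \pto\ \bm\beta_h:=\bm\gamma_h^{-1}\bm\Gamma_h=\bm\beta+\bm\gamma_h^{-1}\bm\alpha_h .
\end{equation}

\begin{definition}
Two combinations belong to the same \emph{family} if they have the same limit $\bm\beta_h$. A nonempty set of combinations is \emph{pure} if it lies within one family, and \emph{mixed} otherwise.
\end{definition}

\noindent Let $Q$ be the number of families. By \eqref{eq:just}, the combinations with limit $\bm\beta$ are $\mc F_0=\{h:h\subseteq\mc V\}$.

\begin{assumption}[Family plurality]\label{a6}
$|\mc F_0|>|\mc F|$ for every family $\mc F\neq\mc F_0$.
\end{assumption}

\noindent This is AL's plurality assumption in its form for general $P$. For $P=1$ it is the rule of \citet{Guo}. It forces $|\mc F_0|\geq2$, because $\mc F_0$ either contains all $N$ combinations or is larger than another family. Hence
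\begin{equation}\label{eq:F0}
\bigcup_{h\in\mc F_0}h=\mc V\qquad\text{and}\qquad Q\leq N-1 .
\end{equation}

\section{IV Selection and Estimation Method}\label{sec:method}

\subsection{Clusters and Their Models}

A cluster is a nonempty set $\mc S$ of combinations. It proposes the instruments $\mc A(\mc S)=\bigcup_{h\in\mc S}h$ as valid, with the others serving as controls. Given such a set $\mc A$, let $\mb E$ consist of the columns of the $J\times J$ identity matrix indexed by $\mc J\setminus\mc A$. The regressors are then $\mb X=(\mb D\ \ \mb Z\mb E)$, and the 2SLS estimator, its residual and the Sargan statistic are
\[
\hat{\bm\theta}=(\mb X'\mb P_Z\mb X)^{-1}\mb X'\mb P_Z\mb y,\qquad
\hat{\mb u}=\mb y-\mb X\hat{\bm\theta},\qquad
\Sar(\mc A)=\frac{\|\mb P_Z\hat{\mb u}\|^2}{\|\hat{\mb u}\|^2/n}.
\]
The dependence of $\mb E$, $\mb X$, $\hat{\bm\theta}$ and $\hat{\mb u}$ on $\mc A$ is left implicit. We have
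\begin{equation}\label{eq:B}
\mb P_Z\mb X=\mb Z\hat{\mb B},\qquad \hat{\mb B}=(\hat{\bm\gamma}\ \ \mb E)\pto\mb B=(\bm\gamma\ \ \mb E).
\end{equation}
The matrix $\mb B$ has full column rank. Indeed, $\mb E_h=\mb 0$ for any combination $h\subseteq\mc A$, so $\bm\gamma\mb b+\mb E\mb a=\mb 0$ gives $\bm\gamma_h\mb b=\mb 0$, hence $\mb b=\mb 0$ and then $\mb a=\mb 0$. In particular, $\hat{\bm\theta}$ exists w.p.a.1.

\subsection{Ward's Algorithm and Downward Testing}

Let $\bar{\mc S}$ be the mean of the estimates $\hat{\bm\beta}_h$, $h\in\mc S$. The procedure of AL has two stages.

\begin{algorithm}[Ward's algorithm]\label{alg:ward}\leavevmode
\begin{enumerate}
\item Begin with $N$ clusters, one for each combination.
\item Merge two distinct clusters $\mc S$ and $\mc T$ that minimize the cost
\[
\Delta(\mc S,\mc T)=\frac{|\mc S||\mc T|}{|\mc S|+|\mc T|}\,\|\bar{\mc S}-\bar{\mc T}\|^2 .
\]
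\item Continue until one cluster remains. Call the partition with $K$ clusters level $K$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Downward testing]\label{alg:test}
For $K=1,\dots,N-1$ in turn:
\begin{enumerate}
\item Take a largest cluster $\mc S$ at level $K$.
\item If $\Sar(\mc A(\mc S))<\xi_n$, stop and return $\hat{\mc V}^{dts}=\mc A(\mc S)$.
\end{enumerate}
\end{algorithm}

\noindent Ties may be broken by any rule, including AL's rule based on the number of instruments and the Sargan statistic. The critical value $\xi_n$ may depend on the degrees of freedom $|\mc A|-P$. In that case the rate conditions below apply to each of the finitely many sequences. If no test accepts, or a required quantity is undefined, the output is arbitrary.

\subsection{Oracle Selection and Estimation Property}

The following are Theorems 1 and 2 of AL.

\begin{theorem}[Consistent selection]\label{th:selection}
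Suppose that Assumptions \ref{a1}--\ref{a6} hold, $\xi_n\to\infty$ and $\xi_n=o(n)$. Then
\[
\lim_{n\to\infty}\Pr(\hat{\mc V}^{dts}=\mc V)=1 .
\]
\end{theorem}

\noindent For the second theorem, put $\hat{\mc I}=\mc J\setminus\hat{\mc V}^{dts}$ and $\hat{\mb D}=\mb P_Z\mb D$. Let $\mb Q_{ZD}$, $\mb Q_{Z_{\mc I}D}$ and $\mb Q_{Z_{\mc I}Z_{\mc I}}$ be the probability limits of $\mb Z'\mb D/n$, $\mb Z_{\mc I}'\mb D/n$ and $\mb Z_{\mc I}'\mb Z_{\mc I}/n$.

\begin{theorem}[Oracle distribution]\label{th:oracle}
Under the conditions of Theorem \ref{th:selection}, the post-selection estimator $\hat{\bm\beta}^{dts}=(\hat{\mb D}'\mb M_{Z_{\hat{\mc I}}}\hat{\mb D})^{-1}\hat{\mb D}'\mb M_{Z_{\hat{\mc I}}}\mb y$ satisfies
\[
\sqrt n(\hat{\bm\beta}^{dts}-\bm\beta)\dto
\mc N\Bigl(\mb 0,\ \sigma_u^2\bigl(\mb Q_{ZD}'\mb Q_{ZZ}^{-1}\mb Q_{ZD}-\mb Q_{Z_{\mc I}D}'\mb Q_{Z_{\mc I}Z_{\mc I}}^{-1}\mb Q_{Z_{\mc I}D}\bigr)^{-1}\Bigr),
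\]
where the subtracted term is absent if $\mc I$ is empty.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have proved the oracle properties of AL's procedure without computing any limit of the Sargan statistic. Ward's algorithm completes the families before it mixes them, an eigenvalue bound rejects every mixed cluster, and the triangle inequality accepts the valid set. Like the original theorems, the results are pointwise and assume a fixed number of strong instruments. They do not cover weak instruments or violations of exclusion that shrink with $n$. For inference in the latter case, see \citet{Mei}.

\appendix

\section{Extensions and Discussion}\label{app:discussion}

\subsection{Comparison with the Original Proof}

The table lists what each step requires in the two proofs. The result numbers in the middle column are AL's.

\begin{center}\small
\begin{tabular}{p{0.2\textwidth}p{0.44\textwidth}p{0.25\textwidth}}
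\toprule
Step & AL & Appendix \ref{app:proofs}\\
\midrule
The families lie on the path & Lemma 1 and Corollaries 1 and 2 & The same idea, applied to all pairs at once\\[4pt]
Mixed clusters are rejected & Property 2, quoted. The related Proposition 5 expands the misspecified estimator and finds the limits of its residual variance and of $\Sar/n$. & Inequality \eqref{eq:lower}\\[4pt]
The valid set is accepted & Property 2, quoted. The related Proposition 1 uses the normal limit, an idempotent decomposition and a theorem on Gaussian quadratic forms. & Inequality \eqref{eq:upper}\\[4pt]
Oracle distribution & Reference to \citet{Guo} & Formula \eqref{eq:theta}, reused\\
\bottomrule
\end{tabular}
\end{center}

\noindent Inequality \eqref{eq:lower} also supplies a step that AL leave implicit. Their Property 2 and Proposition 5 state that $\Sar=O_p(n)$ for a mixture, which is an upper bound. Rejection for every $\xi_n=o(n)$ requires a lower bound, so on their route one must still check that the limit of $\Sar/n$ is positive.

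\subsection{Other Errors, Proximity Measures and Estimators}

Because the proof uses so little, it covers several variants without further work.

\begin{corollary}\label{cor}
Theorem \ref{th:selection} remains true after any or all of the following changes.
\begin{enumerate}[label=(\roman*)]
\item Assumption \ref{a5} is weakened to $\mb Z'\mb u=O_p(\sqrt n)$.
\item The cost $\Delta$ is replaced by single, complete, average or centroid linkage, in any fixed norm on $\mathbb R^P$.
\item The residuals in the Sargan statistic are computed from any estimator $\hat{\bm\theta}$ that is $\sqrt n$-consistent when $\mc A=\mc V$, however it behaves for other $\mc A$.
\end{enumerate}
\end{corollary}

\noindent By (i), the unadjusted Sargan statistic still selects consistently when heteroskedasticity or dependence destroys its chi-squared limit, as long as the stated rate and the other assumptions hold. Part (ii) agrees with AL's report, based on simulations, that the choice of linkage matters little.

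\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:selection}}

We show that the following hold w.p.a.1, and then combine them.
\begin{enumerate}
\item The clusters at level $Q$ are the families.
\item The test rejects $\mc A(\mc S)$ for every mixed set $\mc S$.
\item The test accepts $\mc V$.
\end{enumerate}
The number of sets of combinations is finite and does not depend on $n$. A claim that holds w.p.a.1 for each fixed choice of such sets therefore holds w.p.a.1 for all choices at once, including those made by the algorithms.

\begin{proof}
\emph{Part 1.} Let $\mc S$ and $\mc T$ be disjoint pure sets. By \eqref{eq:just}, $\Delta(\mc S,\mc T)$ converges in probability to zero if they lie in the same family, and to a positive constant if they do not. So w.p.a.1 every cost of the first kind is below every cost of the second kind. Singletons are pure, and a merger within a family keeps all clusters pure. On this event, Algorithm \ref{alg:ward} therefore merges within families until no such merger is left, that is, until its clusters are the $Q$ families.

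\medskip\noindent
\emph{Part 2.} Let $\mc A=\mc A(\mc S)$ with $\mc S$ mixed, and put $\mb W=(\mb y\ \ \mb X)$. By \eqref{eq:B},
\[
\mb P_Z\mb W=\mb Z\hat{\mb C},\qquad \hat{\mb C}=(\hat{\bm\Gamma}\ \ \hat{\mb B})\pto\mb C=(\bm\Gamma\ \ \mb B).
\]
The matrix $\mb C$ has full column rank. Otherwise, since $\mb B$ has full column rank, we could write $\bm\Gamma=\bm\gamma\mb b+\mb E\mb a$. For every $h\in\mc S$ we have $\mb E_h=\mb 0$, so this would give $\bm\Gamma_h=\bm\gamma_h\mb b$ and $\bm\beta_h=\mb b$, making $\mc S$ pure.

Whatever the value of $\hat{\bm\theta}$, the residual is $\hat{\mb u}=\mb W\mb v$ with $\mb v=(1,-\hat{\bm\theta}')'\neq\mb 0$. Thus
\begin{equation}\label{eq:lower}
\frac{\Sar(\mc A)}{n}=\frac{\|\mb Z\hat{\mb C}\mb v\|^2}{\|\mb W\mb v\|^2}\ \geq\ \frac{\lambda_{\min}(\hat{\mb C}'\hat{\mb Q}\hat{\mb C})}{\|\mb W\|^2/n}.
\end{equation}
The eigenvalue converges in probability to $\lambda_{\min}(\mb C'\mb Q_{ZZ}\mb C)>0$, which also shows that $\hat{\mb u}\neq\mb 0$ w.p.a.1. Since $\|\mb W\|^2/n=O_p(1)$, we get $n/\Sar(\mc A)=O_p(1)$. As $\xi_n=o(n)$, it follows that $\xi_n/\Sar(\mc A)\pto0$, and the test rejects w.p.a.1.

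\medskip\noindent
\emph{Part 3.} Let $\mc A=\mc V$. Then $\mb y=\mb X\bm\theta+\mb u$ with $\bm\theta=(\bm\beta',\bm\alpha_{\mc I}')'$. By \eqref{eq:B} and $\mb Z'\mb u=O_p(\sqrt n)$,
\begin{equation}\label{eq:theta}
\sqrt n(\hat{\bm\theta}-\bm\theta)=(\hat{\mb B}'\hat{\mb Q}\hat{\mb B})^{-1}\hat{\mb B}'\,\frac{\mb Z'\mb u}{\sqrt n}=O_p(1),
\end{equation}
and hence
\begin{equation}\label{eq:upper}
\|\hat{\mb u}-\mb u\|\leq\|\mb X\|\,\|\hat{\bm\theta}-\bm\theta\|=O_p(1).
\end{equation}
The error vector satisfies $\|\mb P_Z\mb u\|=\|\hat{\mb Q}^{-1/2}\mb Z'\mb u/\sqrt n\|=O_p(1)$ and $\|\mb u\|/\sqrt n\pto\sigma_u>0$. By \eqref{eq:upper} and the triangle inequality, $\|\mb P_Z\hat{\mb u}\|=O_p(1)$ and $\|\hat{\mb u}\|/\sqrt n\pto\sigma_u$ as well. So $\Sar(\mc V)=O_p(1)$. As $\xi_n\to\infty$, the test accepts w.p.a.1.

\medskip\noindent
\emph{Combining the parts.} Suppose that all three events occur. At a level $K\leq Q$, every cluster is a union of families, and one of them contains $\mc F_0$. A largest cluster thus has at least $|\mc F_0|$ elements. By Assumption \ref{a6} it is either mixed, and is rejected, or equal to $\mc F_0$, and is accepted because $\mc A(\mc F_0)=\mc V$ by \eqref{eq:F0}. At level $Q\leq N-1$ it equals $\mc F_0$. Algorithm \ref{alg:test} therefore stops at some $K\leq Q$ and returns $\mc V$.
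\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}

\begin{proof}
Take $\mc A=\mc V$. By Theorem \ref{th:selection} and partitioned regression, $\hat{\bm\beta}^{dts}$ equals the first $P$ entries of $\hat{\bm\theta}$ w.p.a.1. By \eqref{eq:theta}, Assumption \ref{a5} and Slutsky's theorem,
\[
\sqrt n(\hat{\bm\theta}-\bm\theta)\dto\mc N\bigl(\mb 0,\sigma_u^2(\mb B'\mb Q_{ZZ}\mb B)^{-1}\bigr).
\]
The upper left $P\times P$ block of $(\mb B'\mb Q_{ZZ}\mb B)^{-1}$ is the inverse of the Schur complement
\[
\bm\gamma'\mb Q_{ZZ}\bm\gamma-\bm\gamma'\mb Q_{ZZ}\mb E(\mb E'\mb Q_{ZZ}\mb E)^{-1}\mb E'\mb Q_{ZZ}\bm\gamma .
\]
Substituting $\mb Q_{ZD}=\mb Q_{ZZ}\bm\gamma$, $\mb Q_{Z_{\mc I}D}=\mb E'\mb Q_{ZZ}\bm\gamma$ and $\mb Q_{Z_{\mc I}Z_{\mc I}}=\mb E'\mb Q_{ZZ}\mb E$ gives the stated variance.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
(i) The proof of Theorem \ref{th:selection} uses Assumption \ref{a5} only in Part 3, and only through $\mb Z'\mb u=O_p(\sqrt n)$.

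(ii) These linkages are the minimum, maximum and average distance between the estimates in two clusters, and the distance between the two means. For pure sets, each converges in probability to the distance between the two family limits. This limit is zero exactly when the families coincide, which is all that Part 1 requires.

(iii) Inequality \eqref{eq:lower} holds for every $\hat{\bm\theta}$, and \eqref{eq:upper} requires only that $\hat{\bm\theta}-\bm\theta=O_p(n^{-1/2})$ when $\mc A=\mc V$.
\end{proof}

\end{document}
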